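# Necessary and Sufficient Conditions for the Convergence of Integrated and Mean-Integrated r-th Order Error of Dirichlet Normal Mixture Density Estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be the Bayes estimate of a density $f$ on $\mathbb R^d$ under a Dirichlet process location–scale mixture of normals. The hyperparameters are fixed, and the covariance matrices are block diagonal with inverse Wishart blocks. For $1<r<\infty$ put $m_{nr}=\int|f_n-f|^r$ and $M_{nr}=Em_{nr}$. We prove that $m_{nr}\to0$ a.s. and $M_{nr}\to0$ for every density $f\in L_r$ if and only if all blocks have size one. If some block is larger, as in the usual model with unrestricted covariance matrices and $d\ge2$, then there is a continuous, compactly supported density for which $m_{nr}\to\infty$ a.s. along a subsequence, for all $r>1$ at once. The counterexample is built on a Besicovitch set.

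*Key words:* Besicovitch set, consistency, density estimation, Dirichlet process, histogram, maximal function.

---

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$, and let $f_n$ be an estimate built from the first $n$ of them. For $r\ge1$ write

$$m_{nr}=\int|f_n(x)-f(x)|^r\,dx,\qquad M_{nr}=E\,m_{nr}.$$

For $r=2$ these are the ISE and the MISE. Chen and Zhao [4] proved that the ordinary histogram asks nothing of $f$ beyond the unavoidable condition

$$\int f^r(x)\,dx<\infty. \tag{1}$$

Precisely, if (1) holds, the bin widths tend to zero, and $n$ times the bin volume tends to infinity, then

$$m_{nr}\to0\ \text{ a.s.},\qquad M_{nr}\to0. \tag{2}$$

We ask whether the standard Bayesian density estimate, the Dirichlet mixture of normals [5, 7, 13, 14], has the same property. This estimate has no bin width to tune, since it learns the widths and orientations of its components from the data.

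The published consistency theory for these mixtures mostly concerns the weak and $L_1$ topologies, and rests on Schwartz's Kullback–Leibler condition [15]; see [8, 19, 20]. Canale and De Blasi [3] prove $L_1$ consistency with unrestricted covariance matrices, for bounded positive densities under moment and local regularity conditions. For location mixtures on the line with an inverse gamma variance, the recent paper [21] needs only the Kullback–Leibler condition and a logarithmic moment. The results we know for $1<r<\infty$ concern smooth densities and univariate location mixtures [10, 16].

We show that for $r>1$ the answer depends on whether the components may be correlated. If they may not, (1) alone implies (2). If they may, even continuity and compact support do not keep the ISE bounded.

The estimate is defined as follows. Let $\varphi_\theta$ be the normal density with parameter $\theta=(\mu,\Sigma)$. Fix $a>0$. The prior $\Pi$ is the law of the Dirichlet mixture, written in stick-breaking form [17] as

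$$p=\sum_{i\ge1}w_i\varphi_{\theta_i},\qquad w_i=V_i\prod_{j<i}(1-V_j), \tag{3}$$

where the $V_i\sim\mathrm{Beta}(1,a)$ and $\theta_i\sim H$ are all independent.

To specify $H$, split the coordinates into blocks of sizes $d_1,\dots,d_q$, and let $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_q)$. Under $H$, the mean $\mu$ has a positive continuous density on $\mathbb R^d$. Given $\mu$, the matrices $Q_b=\Sigma_b^{-1}$ are independent, with Wishart densities proportional to

$$(\det Q_b)^{(\nu_b-d_b-1)/2}\exp\{-\tfrac12\operatorname{tr}(\Psi_b(\mu)Q_b)\}. \tag{4}$$

Here $\nu_b>d_b-1$, and $\Psi_b$ is continuous with $\Psi_b(\mu)\ge\psi I$ for some $\psi>0$. Constant $\Psi_b$ gives the prior with independent $\mu$ and $\Sigma$. The conjugate normal–inverse Wishart prior also has this form, with $\Psi_b$ quadratic in $\mu$. The case $q=1$ is the model with unrestricted covariance matrices, and $q=d$ is the model with product kernels.

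Write $\Pi_n$ for the posterior given $X_1,\dots,X_n$, and put

$$f_n=\int p\;\Pi_n(dp),\qquad \bar m_{nr}=\int\|p-f\|_r^r\;\Pi_n(dp).$$

By Jensen's inequality, $m_{nr}\le\bar m_{nr}$.

**Theorem.** *Let the prior be given by (3) and (4), and let $1<r<\infty$.*

*(a) Suppose that every block has size one. If (1) holds, then*

$$\bar m_{nr}\to0\ \text{ a.s.},\qquad E\,\bar m_{nr}\to0, \tag{5}$$

*and hence (2) holds. If (1) fails, then $m_{nr}=\infty$ for every $n$.*

*(b) Suppose that some block has size at least two. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex with $\Phi(t)/t\to\infty$ as $t\to\infty$. Then there are integers $n_1<n_2<\cdots$ and a continuous density $f$, vanishing outside the unit cube and infinitely differentiable except at one point, such that a.s.*

$$\int\Phi(f_{n_i})\to\infty,\qquad \Pi_{n_i}\Big(\int\Phi(p)\ge i\Big)\to1. \tag{6}$$

*In particular, for the density that belongs to $\Phi(t)=t\log^+t$,*

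$$m_{n_ir}\to\infty\ \text{ a.s.},\qquad M_{n_ir}\to\infty,\qquad\text{for every } r>1. \tag{7}$$

*(c) Under the assumption of (b), the densities for which $\limsup_n m_{nr}=\infty$ a.s. form a residual subset of the space of densities in $L_r$, metrized by $\|\cdot\|_1+\|\cdot\|_r$.*

Thus (1) implies (2) for all densities if and only if every block has size one.

The idea of (a) is to dominate the posterior by an ordinary histogram through the strong maximal function, and then to apply [4]. For (b) we put data on thin parallel stripes. Thin components are expensive under the prior, so the posterior must use long ones, and their tails run on beyond the data. Besicovitch's construction makes these tails pile up on a set of tiny volume. The same geometry underlies Fefferman's counterexample for the ball multiplier [6].

**Proof.** For a density $p$ we write $p(A)=\int_Ap$. Lebesgue measure is $|\cdot|$, and $P_n$ is the empirical measure. The letter $C$ denotes constants that do not depend on $n$. The proof has five parts. Part (B), the case $r=1$, is an auxiliary step.

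**(A). Facts about the prior and the posterior**

Since $E(\sum_{i>n}w_i)^n=(a/(a+n))^n$, Markov's inequality gives

$$\Pi\Big(\sum_{i>n}w_i>\eta\Big)\le\Big(\frac a{\eta n}\Big)^n. \tag{8}$$

The density of $(w_1,\dots,w_m)$ is at least $a^m(1-w_1-\dots-w_m)^a$. Let $\pi_i\ge0$ with $\sum_{i\le m}\pi_i\le1-\varepsilon$. Integrating over $\pi_i\le w_i\le\pi_i+\varepsilon/(2m)$ gives

$$\Pi(w_i\ge\pi_i,\ \theta_i\in\Theta_i\text{ for }i\le m)\ge\Big(\frac\varepsilon2\Big)^a\Big(\frac{a\varepsilon}{2m}\Big)^m\prod_{i\le m}H(\Theta_i). \tag{9}$$

Let $g$ be a continuous, compactly supported density and let $0<\varepsilon<1$. There are finitely many $\pi_i>0$ with sum one, and sets $\Theta_i$ with $H(\Theta_i)>0$, such that

$$\sum\pi_i\varphi_{\theta_i}\ge(1-\varepsilon)g\quad\text{whenever all }\theta_i\in\Theta_i. \tag{10}$$

To see this, take a continuous, compactly supported density $g_1$ that is positive on $\operatorname{supp}g$. On that support, $(1-\varepsilon/2)g+(\varepsilon/2)g_1$ exceeds $(1-\varepsilon)g$ by a fixed margin. Convolve it with a narrow spherical normal, pass to a Riemann sum, and perturb the parameters slightly. Each operation causes an arbitrarily small uniform change.

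We use the standard description of the posterior ([13]; [9], Chapters 4 and 5). Given $X_B=(X_i)_{i\in B}$, the set $B$ is randomly partitioned into clusters $S$, and

$$p=\sum_Sw_S\varphi_{\theta_S}+w_0p_0. \tag{11}$$

Given the partition, the following objects are independent:

- the weights $((w_S),w_0)$, which are Dirichlet with parameters $((|S|),a)$;
- the density $p_0\sim\Pi$;
- the $\theta_S$, with laws proportional to $\prod_{i\in S}\varphi_\theta(X_i)\,H(d\theta)$.

Given also $\mu_S$, the blocks of $\Sigma_S^{-1}$ are independent and of the form (4). Now $\nu_b$ is increased by $|S|$, and $\Psi_b(\mu_S)$ is increased by the cluster's scatter matrix about $\mu_S$. Put $\nu=\sum d_b\nu_b$. Then $\psi\operatorname{tr}\Sigma_S^{-1}$ is stochastically dominated by $\chi^2_{\nu+d|S|}$. So, whatever the data,

$$P(\operatorname{tr}\Sigma_S^{-1}\ge t)\le2^{(\nu+d|S|)/2}e^{-\psi t/4}. \tag{12}$$

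With $|S|=0$ this holds for $H$ itself. In particular $\sup_x\varphi_\theta(x)$ has all moments under $H$.

Put $Z_B=\int\prod_{i\in B}p(X_i)\,\Pi(dp)$, $Z=Z_{\{1,\dots,n\}}$ and $a^{(l)}=a(a+1)\cdots(a+l-1)$. By [13],

$$a^{(|B|)}Z_B=\sum_{\text{partitions of }B}\ \prod_S\Big\{a\,(|S|-1)!\int\prod_{i\in S}\varphi_\theta(X_i)\,H(d\theta)\Big\}.$$

In the sum for $Z$, keep only the partitions that do not mix $B$ with $B^c$. With $l=|B|$ this gives

$$Z_BZ_{B^c}\le Z\prod_{i=0}^{l-1}\Big(1+\frac{n-l}{a+i}\Big)\le Z\,(1+1/a)^l\binom nl. \tag{13}$$

Finally, if $\varphi_\theta$ gives mass more than $\eta$ to the ball $\{|x|\le\rho\}$, then

$$\|\Sigma\|^{1/2}\le\rho/\eta,\qquad|\mu|\le\rho+\rho\eta^{-3/2}. \tag{14}$$

The first bound follows by projecting on the leading eigenvector, and the second from Chebyshev's inequality.

**(B). Validity of (5) for $r=1$**

Here the blocks and the density $f$ are arbitrary. Fix $0<\eta<1$ and put $U=\{p:\|p-f\|_1>24\eta\}$. By the Borel–Cantelli lemma it suffices to find $c>0$ with

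$$E\,\Pi_n(U)\le e^{-cn}\quad\text{for large }n. \tag{15}$$

We use the testing scheme of [1, 15], with a stick-breaking sieve as in [3, 18]. Inequality (13) takes the place of the Kullback–Leibler condition.

Let $0<\varepsilon<\eta/4$. Choose a continuous, compactly supported density $g$ with $\|g-f\|_1\le\varepsilon^2/2$. The set $\{g<(1-\varepsilon)f\}$ has $f$-mass at most $\varepsilon/2$. Let $B_0$ index the observations in it. Then $|B_0|\le\varepsilon n$ outside an event of exponentially small probability.

By (9) and (10), $\Pi(p\ge(1-\varepsilon)^2g)>0$. Hence $Z_{B_0^c}\ge C^{-1}(1-\varepsilon)^{3n}\prod_{i\notin B_0}f(X_i)$. When $|B_0|\le\varepsilon n$, (13) therefore yields

$$\Pi_n(U)\le Ce^{n\lambda}\sum_{|B|\le\varepsilon n}\int_U\prod_{i\notin B}\frac{p(X_i)}{f(X_i)}\;\Pi(dp\mid X_B), \tag{16}$$

where $\lambda=-3\log(1-\varepsilon)+\varepsilon\log\{(1+1/a)e/\varepsilon\}$. The sum has at most $e^{n\lambda}$ terms. Choose $\varepsilon$ so small that $2\lambda<\eta^2/8$.

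Consider (11) given $X_B$, and list the cluster components together with the first $n$ components of $p_0$. Call a component narrow if $\operatorname{tr}\Sigma^{-1}\ge n^{1/d}$. At most $n/\log^2n$ clusters have more than $\log^2n$ members. Given the partition, the other listed components are independent, and by (12) each is narrow with probability at most $\exp(-\psi n^{1/d}/5)$ for large $n$. So more than $n/\log^2n$ of them are narrow with probability at most $4^n\exp\{-\psi n^{1+1/d}/(5\log^2n)\}$.

Apply also (12) with $t=n^2$, and (8). For large $n$, uniformly in $X_B$, it follows that with probability at least $1-e^{-n}$ we have $p=p_1+p_2+p_3$, where

- $p_1$ is a mixture of at most $2n/\log^2n$ normals with $\Sigma\ge n^{-2}I$;
- $p_2$ is a mixture of normals with $\Sigma\ge n^{-1/d}I$;
- $p_3\ge0$ and $\int p_3\le\eta$.

Fix a cube $D$ with $f(D^c)\le\eta$. We cover these functions in $L_1(D)$.

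Since $\int|\nabla p_2|\le Cn^{1/(2d)}$, the function $p_2$ is within $\eta$ of its average over a fixed grid of $O(\sqrt n)$ subcubes. So the possible $p_2$ have a $2\eta$-net of size $e^{O(\sqrt n)}$.

A component of $p_1$ either has mass at most $\eta$ on $D$, or has bounded parameters by (14). In the second case the derivatives of $\varphi_\theta(x)$ in $\theta$ are bounded on $D$ by a power of $n$. So the components have an $\eta$-net of polynomial size. Rounding the weights to multiples of $\eta/n$, we get a $2\eta$-net of size $e^{O(n/\log n)}$ for the possible $p_1$.

Thus there are $e^{o(n)}$ fixed functions $\tilde p$ such that, with $\Pi(\cdot\mid X_B)$-probability at least $1-e^{-n}$, the density $p$ is within $5\eta$ of one of them in $L_1(D)$. Let $\mathcal A$ consist of the sets $D\cap\{\tilde p<f\}$. If $p\in U$ is within $5\eta$ of $\tilde p$, the corresponding set $A$ satisfies

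$$f(A)-p(A)\ge\int_D(f-p)_+-10\eta\ge\tfrac12\|f-p\|_1-11\eta>\eta.$$

By Hoeffding's inequality, outside an event of exponentially small probability, $P_n(A)\ge f(A)-\eta/4$ for all $A\in\mathcal A$. Then for each $B$ in (16) the following event $\Omega_B$ occurs: every $A\in\mathcal A$ has relative frequency at least $f(A)-\eta/2$ among the $X_i$, $i\notin B$.

If those $X_i$ were drawn from a density $p$ as above, $\Omega_B$ would have probability at most $e^{-n\eta^2/4}$. By Fubini's theorem, the $B$-th term of (16), multiplied by the indicator of $\Omega_B$, has expectation at most $e^{-n}+e^{-n\eta^2/4}$. Since $2\lambda<\eta^2/8$, (15) follows.

**(C). Sufficiency of (1) for (5) when all blocks have size one**

*Step 1. An envelope for the posterior.* Use (11) for the full sample, and write $p'=\sum_Sw_S\varphi_{\theta_S}$. By convexity and (12), the posterior expectation of $\|w_0p_0\|_r^r$ is at most $C/n$.

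Let $E'$ denote expectation given the data, the partition and the means $\mu_S$. For a cluster of size $s$ put

$$\tau_{Sj}^2=\frac1s\Big\{\Psi_j(\mu_S)+\sum_{i\in S}(X_{ij}-\mu_{Sj})^2\Big\}\ge\frac\psi s.$$

The $j$-th standard deviation of the component is $\tau_{Sj}/\xi$, where $s\xi^2\sim\chi^2_{\nu_j+s}$, independently over $j$. With $v=r+1$,

$$E'\big[\xi^ve^{-v\xi^2y^2/2}\big]=E'\xi^v\,(1+vy^2/s)^{-(\nu_j+s+v)/2}\le C(1+y^2/2)^{-(1+v)/2}.$$

The last step uses Bernoulli's inequality with exponent $(s+v)/(1+v)\ge1$, and $C$ does not depend on $s$.

Let $\kappa$ be the probability density on $\mathbb R$ proportional to $(1+y^2/2)^{-(1+v)/(2v)}$. Put

$$\kappa_S(x)=\prod_j\frac1{\tau_{Sj}}\,\kappa\Big(\frac{x_j-\mu_{Sj}}{\tau_{Sj}}\Big),\qquad\bar p=\sum_S\frac{|S|}n\,\kappa_S.$$

Then $\bar p$ is a probability density. Since $(E'w_S^v)^{1/v}\le C|S|/n$, Minkowski's inequality gives

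$$\big(E'p'(x)^{r+1}\big)^{1/(r+1)}\le C\bar p(x). \tag{17}$$

Also $\bar p\le Cn^{d/2}$. Hence for all data

$$\int\|p\|_r^r\,\Pi_n(dp)\le Cn^{d(r-1)/2}. \tag{18}$$

In particular $f_n\in L_r$, which proves the last assertion of (a). From now on assume (1).

*Step 2. Domination by a histogram.* Let $\hat f_n$ be the ordinary histogram with cubic bins of side $h=n^{-1/(2d)}$. Let $\mathcal Mg(x)$ be the supremum of the averages of $|g|$ over axis-parallel boxes containing $x$.

Let $\Omega_n$ be the following event: for every $K\ge1$ and every union $A$ of $K$ such boxes with $P_n(A)\ge Kn^{1/d-1}/2$, we have $P_n(A)\le2f(A)$.

The relative deviation inequality of Vapnik and Chervonenkis ([2], Theorem 5.1) states that, for a class of sets with at most $\Delta$ traces on any $2n$ points,

$$P\Big\{\sup_A\frac{P_n(A)-f(A)}{\sqrt{P_n(A)}}>t\Big\}\le4\Delta e^{-nt^2/4}.$$

For unions of $K$ boxes, $\Delta\le(2n+1)^{2dK}$. Thus for large $n$

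$$P(\Omega_n^c)\le\sum_{K\ge1}4(2n+1)^{2dK}e^{-Kn^{1/d}/32}\le e^{-n^{1/d}/64}. \tag{19}$$

We claim that on $\Omega_n$, for every partition, every choice of the means and every $g\ge0$,

$$\int g\,\bar p\le C\int(f+\hat f_n)\,\mathcal Mg. \tag{20}$$

Let $R_S$ and $R_S^*$ be the closed boxes centred at $\mu_S$ with half sides $\sqrt{2d}\,\tau_{Sj}$ and $c_*\tau_{Sj}$ respectively, where $c_*=\sqrt{2d}+\psi^{-1/2}$. By Chebyshev's inequality, $R_S$ contains at least half of the points of $S$. Put $b_S=\inf_{R_S^*}\mathcal Mg$.

The density $\kappa$ is a mixture of the uniform densities on $[-t,t]$, and under the mixing law $1/t$ has the finite mean $2\kappa(0)$. So $\int g\kappa_S$ is a mixture of averages of $g$ over boxes with half sides $t_j\tau_{Sj}$. Enlarging $t_j$ to $\max(t_j,c_*)$ makes such a box contain $R_S^*$, and multiplies its volume by $\prod_j\max(1,c_*/t_j)$. Hence $\int g\kappa_S\le Cb_S$, and it remains to bound $\sum_S|S|b_S/n$.

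If $|S|\le n^{1/d}$, then $\tau_{Sj}\ge\psi^{1/2}h$, so every bin that meets $R_S$ lies in $R_S^*$. Therefore $|S|b_S$ is at most twice the sum, over $i\in S$, of the average of $\mathcal Mg$ on the bin of $X_i$. These clusters contribute at most $2\int\hat f_n\,\mathcal Mg$.

Next fix $t>0$, and consider the $K$ clusters with $|S|>n^{1/d}$ and $b_S>t$. The union $A$ of their boxes $R_S$ lies in $\{\mathcal Mg>t\}$, and $P_n(A)\ge Kn^{1/d-1}/2$. So on $\Omega_n$ their total size, divided by $n$, is at most

$$2P_n(A)\le4f(\{\mathcal Mg>t\}).$$

Integrating over $t$ shows that the large clusters contribute at most $4\int f\,\mathcal Mg$. This proves (20).

*Step 3. Uniform integrability.* The strong maximal theorem [11] states that $\mathcal M$ is bounded on $L_s$ for $1<s<\infty$. Let primes on exponents denote conjugates.

Fix $T\ge1$ and put $L=T^{1/(2r)}$. The set $\{\bar p>T\}$ has measure at most $1/T$. If $g\ge0$ is supported on it and $\|g\|_{r'}\le1$, then $\|g\|_{(2r)'}\le T^{-1/(2r)}$. Also $\|f1_{\{f\le L\}}\|_{2r}\le L^{1-1/(2r)}$. Apply Hölder's inequality in (20) and take the supremum over $g$. On $\Omega_n$ this gives

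$$\|\bar p\,1_{\{\bar p>T\}}\|_r\le C\big(\|f1_{\{f>L\}}\|_r+T^{-1/(4r^2)}+\|\hat f_n-f\|_r\big), \tag{21}$$

with $C$ independent of $T$.

Put $T_1=T^{r+1}$. By (17), $E'[p'^r1_{\{p'>T_1\}}]\le C\min(\bar p^r,\bar p^{r+1}/T_1)$. The integral of the right side is at most $C\|\bar p1_{\{\bar p>T\}}\|_r^r+C/T$. Moreover

$$|p'-f|^r\le T_1^{r-1}|p'-f|+p'^r1_{\{p'>T_1\}}+f^r1_{\{f>T_1\}},$$

and $\|p'-f\|_1\le\|p-f\|_1+w_0$. Combining these bounds with (21), we obtain on $\Omega_n$

$$\bar m_{nr}\le C\big\{T^{r^2-1}(\bar m_{n1}+n^{-1})+\omega(T)+\|\hat f_n-f\|_r^r\big\},$$

where $\omega(T)$ is nonrandom and tends to $0$ as $T\to\infty$.

By (B), $\bar m_{n1}\to0$ a.s. and in mean. Since $h\to0$ and $nh^d\to\infty$, the theorem of Chen and Zhao gives the same for $\|\hat f_n-f\|_r^r$. By (18) and (19), $\Omega_n$ occurs eventually a.s., and $E[\bar m_{nr}1_{\Omega_n^c}]\to0$. Letting $n\to\infty$ and then $T\to\infty$ proves (5).

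**(D). A perturbation that misleads correlated components**

Assume from now on that coordinates 1 and 2 belong to the same block.

**Claim.** *Let $g$ be a continuous, compactly supported density that vanishes on an open cube $D$. There is a constant $C_D$, and for each $0<\varepsilon\le1/4$ a constant $c>0$, with the following property. For every $\delta>0$ there are a $C^\infty$ density $u\le C_D$ supported in $D$, a set $F$ with $0<|F|\le\delta$, and an $n\ge1/\delta$, such that for samples from $f=(1-\varepsilon)g+\varepsilon u$,*

$$E\,\Pi_n(p(F)<c)\le\delta. \tag{22}$$

The essential point is that $c$ does not depend on $\delta$. Our class of priors is closed under translations and dilations, so we may assume that $D\supset[-10,10]^d$. Put

$$c_0=\tfrac12(2\pi e)^{-d/2},\quad C_0=5+2\log(2/c_0),\quad C_1=2C_0+6,$$

$$\beta=\tfrac14e^{-4C_0-5},\quad\gamma=\frac\beta{4C_1},\quad\eta=\frac{\beta\varepsilon}{16}.$$

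Two more integers, $k$ and $N$, will be used. Limits and $o(1)$ terms refer to $N\to\infty$ with $k$ fixed.

*Step 1. The Besicovitch configuration.* We use a variant of the construction in [12]. Let $J=4^k$, and consider the $J$ lines

$$\ell(y)=\sum_{i=1}^{2k}e_i2^{-i}(y-i/k),\qquad e_i\in\{0,1\}.$$

Their slopes are distinct multiples of $1/J$ in $[0,1)$.

Let $4\le y\le5$. The factors $y-i/k$ are positive and decrease in $i$. So two lines whose digits first differ at $i$ are at distance at least $(y-i/k)2^{-2k}\ge2/J$.

Let $0\le y\le1$ and $m=\lfloor ky\rfloor$. The terms with $i>m$ are nonpositive, and their sum has absolute value at most $\sum_{i>m}2^{-i}(i-m)/k=2^{1-m}/k$. So the values $\ell(y)$ lie in $2^m$ intervals of that length. Their $2/J$-neighbourhood has length at most $2/k+4\cdot2^{-k}\le6/k$.

Number the lines $\ell_1,\dots,\ell_J$, and put $t_j(x)=x_2-\ell_j(x_1)$. The sets

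$$R_j=\{x:\ 4\le x_1\le5,\ \ 0\le t_j(x)\le1/J,\ \ 0\le x_i\le1\text{ for }i\ge3\}$$

have disjoint compact projections on the $(x_1,x_2)$-plane. Their union $R$ has volume one and lies in $D$. On the other hand, the planar set

$$F_0=\{(x_1,x_2):\ 0\le x_1\le1,\ \ |t_j|\le2/J\text{ for some }j\}$$

has area at most $6/k$.

*Step 2. The stripes and the sample size.* Let $N$ be a multiple of $J$, and put $h=\gamma/N$. The *stripes* of $R_j$ are the sets

$$\{x\in R_j:\ i/N\le t_j(x)\le i/N+h\},\qquad0\le i<N/J.$$

Let $T_j$ be their union. There are $N$ stripes in all, each of volume $h$.

For a given stripe, take the normal law under which $x_1-4,\ (t_j-i/N)/h,\ x_3,\dots,x_d$ are independent standard normals. Its covariance matrix has the required block form, and its density is at least $2c_0/h$ on the stripe. Its precision matrix has entries $O(h^{-2})$ and eigenvalues at least $1/3$.

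Let $\Theta$ be the set of parameters whose mean and precision entries are within $h^3$ of these. For large $N$,

$$\varphi_\theta\ge c_0/h\ \text{ on the stripe for all }\theta\in\Theta,\qquad H(\Theta)\ge e^{-C_H/h^2}. \tag{23}$$

The first bound holds because $\log\varphi_\theta$ changes by $O(h)$ on the stripe. The second follows from (4), since $\Theta$ has volume a power of $h$ and its means lie in a fixed compact set. The constant $C_H>0$ depends only on $H$. Now put

$$n=\Big\lceil\frac{2C_HN^3}{\gamma^2\varepsilon}\Big\rceil,\qquad C_2=\frac{16(C_0+1)C_H}{\psi\gamma^2\eta^2},\qquad L=\Big\lceil\frac{32C_2}{\eta^2}\Big\rceil.$$

Neither $C_2$ nor $L$ depends on $k$ or $N$.

Cut each stripe into $L$ equal *pieces* according to the value of $x_1$. Let $u\le2/\gamma$ be a $C^\infty$ density that gives mass $1/(LN)$ to each piece.

Let $\Omega$ be the event that $R$ contains at most $2\varepsilon n$ observations and every piece contains at least $\varepsilon n/(2LN)$. There are $LN$ pieces, each with expected count of order $N^2$. So $P(\Omega)\to1$ by Chernoff's bound.

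Apply (9) to the components in (10), with weights $(1-2\varepsilon)\pi_i$, together with one component from (23) for each stripe, with weight $\varepsilon/N$. With prior probability at least

$$\exp\{-C_HN^3/\gamma^2-O(N\log N)\}\ge e^{-\varepsilon n},$$

we have $p\ge(c_0/2)f$ on $R$ and $p\ge(1-2\varepsilon)f$ off $R$. Hence on $\Omega$

$$Z\Big/\prod_{i\le n}f(X_i)\ge e^{-\varepsilon n}(1-2\varepsilon)^n(c_0/2)^{2\varepsilon n}\ge e^{-C_0\varepsilon n}.$$

Let $P_p$ denote sampling from $p$. By Fubini's theorem, every event $U$ concerning $(w_i,\theta_i)_{i\ge1}$ satisfies

$$E[1_\Omega\,\Pi_n(U)]\le e^{C_0\varepsilon n}\int_UP_p(\Omega)\,d\Pi. \tag{24}$$

*Step 3. Three properties of the posterior.* Call a component *thin* if $\operatorname{tr}\Sigma^{-1}\ge\eta^2N^2$. We show that the following hold with expected posterior probability tending to one.

- (i) $p(R)\le C_1\varepsilon$.
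- (ii) $p(A)\ge\beta\varepsilon$ for every union $A$ of at least half of the pieces.
- (iii) $\sum_{i>n}w_i\le\eta$, and at most $C_2N$ of the first $n$ components are thin.

If (i) fails, Chernoff's bound for the count in $R$ gives

$$P_p(\Omega)\le e^{2\varepsilon n-C_1\varepsilon n/2}=e^{-(C_0+1)\varepsilon n}.$$

Suppose (ii) fails for some $A$. On $\Omega$ this set contains at least $\varepsilon n/4$ observations, so

$$P_p(\Omega)\le(4e\beta)^{\varepsilon n/4}=e^{-(C_0+1)\varepsilon n}.$$

By (8) and (12), the prior probability that (iii) fails is at most

$$\Big(\frac a{\eta n}\Big)^n+\big(n2^{\nu/2}e^{-\psi\eta^2N^2/4}\big)^{C_2N}\le2e^{-(C_0+1)\varepsilon n}$$

for large $N$, by the choice of $C_2$. In each case (24) applies.

*Step 4. Properties (i)–(iii) force mass onto the Besicovitch set.* For a normal density $\varphi$, let $\sigma_0$ and $\sigma_j$ be the standard deviations of $x_1$ and $t_j$.

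Integrate $\varphi$ over $4\le x_1\le5$ and $0\le x_i\le1$ $(i\ge3)$, keeping $t_j$ fixed. The resulting function of $t_j$ is log-concave by Prékopa's theorem, and is bounded by $1/(\sqrt{2\pi}\sigma_j)$. Its total variation is therefore at most $1/\sigma_j$. On each interval $[i/N,(i+1)/N]$ it is at most its average plus its oscillation. Summing over the stripes gives

$$\varphi(T_j)\le\gamma\varphi(R_j)+h/\sigma_j. \tag{25}$$

Moreover, each $\varphi$ has an index $j=j(\varphi)$ such that, uniformly in $\varphi$,

$$\sum_{i\ne j}\varphi(T_i)\le\gamma\sum_{i\ne j}\varphi(R_i)+o(1). \tag{26}$$

If at most one of $\sigma_1,\dots,\sigma_J$ is below $N^{-1/2}$, this follows from (25). Suppose two of them are. The difference of the two $t$'s is an affine function of $x_1$ with slope at least $1/J$ in absolute value. So $x_1$ and $x_2$ both have standard deviations at most $3JN^{-1/2}$. The planar projections of the $R_i$ are at positive distance from each other. Hence all the $R_i$ but one have total mass $o(1)$, and (26) holds again.

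Now let $p$ satisfy (i)–(iii). Sort its first $n$ components $\varphi$ into three types, writing $j=j(\varphi)$.

*Type 1: $\sigma_j>1/(\eta N)$ or $\varphi(R_j)\le\eta$.* By (25), $\varphi(T_j)\le\gamma\varphi(R_j)+\eta$.

Every other component has $\sigma_j\le1/(\eta N)$ and $\varphi(R_j)>\eta$. It is thin, because the smallest eigenvalue of $\Sigma$ is at most $\sigma_j^2$.

*Type 2: not of type 1, and $\sigma_0\le1/L$.* By Chebyshev's inequality, $\varphi$ has mass at most $2\eta$ outside the region where $x_1$ is within $\eta^{-1/2}/L$ of its mean and $t_j$ is within $\eta^{-3/2}/N$ of its mean. This region meets at most $(2\eta^{-1/2}+2)(2\eta^{-3/2}+2)\le16\eta^{-2}$ pieces of $R_j$. Delete those pieces.

*Type 3: not of type 1, and $\sigma_0>1/L$.* Let $W$ be the total weight of these components.

By (iii), at most $16\eta^{-2}C_2N\le LN/2$ pieces are deleted in all. Let $A$ be the union of the remaining pieces. By (26), every component of type 1 or 2 satisfies $\varphi(A)\le\gamma\varphi(R)+2\eta+o(1)$. So (i)–(iii) give

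$$\beta\varepsilon\le p(A)\le\gamma C_1\varepsilon+3\eta+W+o(1).$$

By the choice of $\gamma$ and $\eta$, $W\ge\beta\varepsilon/2$ for large $N$.

Consider a component of type 3. By (14), its mean and covariance matrix are bounded in terms of $\eta$ and $d$. Since also $\sigma_0>1/L$, there are $c_1>0$ and $\rho<\infty$, depending only on $\eta$, $L$ and $d$, such that

$$\varphi(0\le x_1\le1)\ge3c_1,\qquad\varphi(|x_i|>\rho\text{ for some }i\ge3)\le c_1.$$

Because $\varphi(R_j)>\eta$, the mean of $t_j$ is within $\eta^{-1/2}\sigma_j$ of $[0,1/J]$. As $\sigma_j\le1/(\eta N)$, we get $\varphi(|t_j|>2/J)\le c_1$ for large $N$.

Put $F=F_0\times[-\rho,\rho]^{d-2}$. Then $\varphi(F)\ge c_1$ for every component of type 3. Therefore

$$p(F)\ge c:=c_1\beta\varepsilon/2,\qquad|F|\le6(2\rho)^{d-2}/k.$$

Neither $c$ nor $\rho$ depends on $k$. Choosing first $k$ and then $N$ large proves the Claim.

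**(E). Necessity of the condition on the blocks**

We prove (b). Take disjoint closed cubes $D_0,D_1,\dots$ inside the unit cube, shrinking to a point that lies in none of them. Let $f^{(0)}$ be a $C^\infty$ density supported in $D_0$, and put $n_0=1$.

Given $f^{(i-1)}$ and $n_{i-1}$, apply the Claim with $g=f^{(i-1)}$ and the interior of $D_i$. First choose $\varepsilon_i\le1/4$ so small that

$$\varepsilon_i\big(C_{D_i}+\sup f^{(i-1)}\big)\le2^{-i}/n_{i-1}.$$

This determines the constant $c=c^{(i)}$. Then choose $\delta_i<\min(2^{-i},1/n_{i-1})$ so small that $\Phi(t)/t\ge2i/c^{(i)}$ for all $t\ge c^{(i)}/(2\delta_i)$. The Claim supplies $u_i$, $F_i$, $n_i>n_{i-1}$ and $f^{(i)}=(1-\varepsilon_i)f^{(i-1)}+\varepsilon_iu_i$. By Jensen's inequality, every density $p$ with $p(F_i)\ge c^{(i)}/2$ satisfies

$$\int\Phi(p)\ge|F_i|\,\Phi\big(p(F_i)/|F_i|\big)\ge i. \tag{27}$$

The $f^{(i)}$ converge uniformly to a continuous density $f$. It is a multiple of $f^{(0)}$ on $D_0$, a multiple of $u_i$ on $D_i$, and zero elsewhere. So it is smooth except at the limit point of the cubes.

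Also $\|f-f^{(i)}\|_1\le2^{-i}/n_i$. The laws of $n_i$ observations from $f$ and from $f^{(i)}$ thus differ by at most $2^{-i}$ in total variation. By (22), for samples from $f$,

$$\sum_iE\,\Pi_{n_i}\big(p(F_i)<c^{(i)}\big)<\infty.$$

Hence these posterior probabilities tend to zero a.s., and $f_{n_i}(F_i)\ge c^{(i)}/2$ eventually. Now (27) gives (6).

Since $t\log^+t\le t^r/(r-1)$ and $f\in L_r$, the first part of (7) follows. Fatou's lemma gives the second.

Finally we prove (c). The densities in $L_r$ form a complete metric space under $\|\cdot\|_1+\|\cdot\|_r$. Let $O_i$ be the set of $f$ such that $P(\|f_n\|_r>i)>1-2^{-i}$ for some $n\ge i$.

For fixed $n$ this probability is continuous in $f$ for the $L_1$ norm, so $O_i$ is open. Continuous, compactly supported densities $g$ are dense, and each vanishes on some cube. Apply the Claim to such a $g$, with $\varepsilon$ small and then $\delta$ small. The resulting $f$ is close to $g$. It lies in $O_i$ by (22), Markov's inequality and the bound $\|f_n\|_r\ge f_n(F)|F|^{-1+1/r}$. So $O_i$ is dense.

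For $f\in\bigcap_iO_i$, the Borel–Cantelli lemma gives $\limsup_n\|f_n\|_r=\infty$ a.s. This proves (c) and completes the proof of the Theorem. ∎

**Remark.** By part (B), the estimate in (b) still converges to $f$ in $L_1$. The misplaced mass tends to zero, but it is concentrated enough to make any prescribed superlinear convex integral diverge. The divergence is proved along a subsequence only. We have not determined how much smoothness of $f$ restores (2) for correlated components, nor the effect of placing hyperpriors on $a$ and $H$.
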